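\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent\textsc{Proof:}}{\hfill $\Box$ \vspace{2mm}}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ut}{U^{\mathrm{th}}}
\newcommand{\pa}{\Phi^{(1)}}
\newcommand{\pb}{\Phi^{(2)}}

\title{\sc The Price of a Single Threshold\\ for Changing Premiums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claims reach an insurer according to a compound Poisson process. At an
unobservable exponential time with rate $\lambda$, the intensity moves to a
random level and the claim size distribution may change. A false alarm costs
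one unit and delay costs $c$ per unit time. Bayraktar and Poor found parameters
for which a threshold on the posterior probability of a change is optimal,
although the sufficient statistic is two-dimensional. We study the worst ratio,
over all intensities, priors for the new intensity and claim size distributions,
of the risk of the best such threshold to the minimal Bayes risk. This ratio is
exactly $2$ if $c\le\lambda/4$. It exceeds $2$ if $c>\lambda$, and it equals
$\log(c/\lambda)/(\log\log(c/\lambda)+O(1))$ as $c/\lambda\to\infty$. The lower
bounds need only two possible values of the new intensity.
\end{abstract}

\section{Introduction}

Consider an insurer whose accumulated claims are
\[
X_t=\sum_{k=1}^{N_t}Y_k,\qquad t\ge0 .
\]
Initially the claims arrive at rate $\mu$ and their sizes have distribution
$\beta_0$. From an unobservable time $\theta$ on, the rate is a random variable
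$\Lambda$ with distribution $\gamma$, independent of $\theta$, and the sizes
have distribution $\beta_1$. The prior of $\theta$ is
\[
\P\{\theta=0\}=\pi\in[0,1),\qquad \P\{\theta>t\}=(1-\pi)e^{-\lambda t},\quad t\ge0 .
\]
The insurer revises its premiums at a stopping time $\tau$ of $X$ and incurs the
Bayes risk
\begin{equation}\label{eq:risk}
\P\{\tau<\theta\}+c\,\E(\tau-\theta)^+ .
\end{equation}
A \emph{threshold rule} stops when the posterior probability that the change has
occurred first reaches a fixed level.

If $\Lambda$ is a known constant, a threshold rule is optimal; see \cite{ps},
\cite{gapeev} and \cite{ds}. If $\gamma$ has $k$ atoms, \cite{bdk} and \cite{bp}
reduce the problem to optimal stopping in $k$ dimensions. For
$\Lambda\in\{\mu+1,\mu+2\}$, \citet[Proposition 5.1]{bp} find that a threshold
rule is nevertheless optimal when $c\ge2-\lambda$, by an argument which relies
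on the statistic jumping upward at claims. For the other parameter values they
place the optimal boundary between straight lines. We ask how far this can be
taken. Is a well chosen threshold always nearly optimal, or can the other
coordinates of the statistic be worth a large factor in the risk?

The closest results that we know concern a fixed model. \cite{tart} proves, in
great generality in discrete time, that the threshold rule (there called the
mixture Shiryaev rule) is first-order optimal as the false alarm probability or
the delay cost tends to zero. The distribution of the post-change parameter is
held fixed in that limit. \cite{lerche} and \cite{beibel} study approximately
optimal rules of this kind for Brownian motion, with a cost that is scaled with
the unknown drift. For a Brownian motion whose new drift lies in an interval
$[l,r]\subset(0,\infty)$, \cite{ev} confine the optimal boundary to a strip.
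They also bound the risk of a threshold rule by the minimal risk for the known
drift $l$. These results do not bound the ratio of the risks uniformly over
priors.

We will see that the worst ratio is governed by
\[
\kappa\triangleq\frac{c}{\lambda(1-\pi)} .
\]
Let $\rho(\kappa)$ be the supremum, over all models with this value of $\kappa$,
of the least risk of a threshold rule divided by the minimal risk. The threshold
may be tuned to the model. We prove in Proposition~\ref{prop:main} that
\[
\rho(\kappa)=2\ \text{ for }\kappa\le\tfrac14,\qquad
\rho(\kappa)>2\ \text{ for }\kappa>1,\qquad
\rho(\kappa)=\frac{\log\kappa}{\log\log\kappa+O(1)}\ \text{ as }\kappa\to\infty .
\]
Thus for $\kappa\le1/4$, solving the full stopping problem can at most halve the
risk, even if that problem is infinite dimensional. When changes are rare
compared with the cost of delay, no constant factor is guaranteed. The factor
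$2$ and the order $\log\kappa/\log\log\kappa$ both arise already when the rate
can only rise, to one of two values. The smaller value can be $\mu+1$, as in
\cite{bp}, but the larger one is far above $\mu+2$. We also show that the worst
ratio climbs in integer steps when the minimal risk is small
(Proposition~\ref{prop:steps}).

The upper bounds come from running an arbitrary rule $n$ times in succession.
Each new run is first fed a simulated claim history of a suitable random length.
This makes the mean delays add exactly, whatever $\gamma$ is, while the false
alarm probabilities essentially multiply. The lower bounds combine a likely
severe change with an unlikely mild one. The odds of the severe change have
brief spurious peaks, which call for a high threshold. The odds of the mild
change grow slowly, which calls for a low one.

Section~\ref{sec:ref} fixes the notation. Section~\ref{sec:upper} proves the
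upper bounds and Section~\ref{sec:lower} constructs the examples.
Section~\ref{sec:ratio} combines the two.

\section{The Reference Measure and the Odds Process}\label{sec:ref}

A \emph{model} consists of $\lambda,c,\mu>0$, $\pi\in[0,1)$, a probability
measure $\gamma$ on $(0,\infty)$, and equivalent probability measures
$\beta_0,\beta_1$ on $\mathbb{R}^d\setminus\{0\}$. A change of the time unit
alters neither the risks nor $\kappa$, so \emph{from now on $\lambda=1$}.

Let $(\mathcal F_t)$ be the natural filtration of $X$, and let $\St$ be the set
of its stopping times, regarded as functionals of the path. Let
$T_1<T_2<\cdots$ be the claim times, and $T_0=0$. Under the reference measure
$\P_0$ the process $X$ has rate $\mu$ and size distribution $\beta_0$ forever.
Before $\theta$ the observations follow $\P_0$ whatever the value of $\Lambda$.
Hence, for $\tau\in\St$,
\begin{equation}\label{eq:alpha}
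\P\{\tau<\theta\mid\Lambda\}=(1-\pi)\,\alpha(\tau),\qquad
\alpha(\tau)\triangleq\E_0e^{-\tau}.
\end{equation}
With $D(\tau)\triangleq\E(\tau-\theta)^+$, the risk (\ref{eq:risk}) equals
$1-\pi$ times
\[
R(\tau)\triangleq\alpha(\tau)+\kappa D(\tau).
\]

Let $\Pi_t$ be the right-continuous version of
$\P\{\theta\le t\mid\mathcal F_t\}$, and let $\Phi_t\triangleq\Pi_t/(1-\Pi_t)$.
The threshold rules are
\[
\tau_A\triangleq\inf\{t\ge0:\Phi_t\ge A\},\qquad A\ge0 .
\]
They are finite $\P$-almost surely, because
$\P\{\tau_A>t\}\le(1+A)\E(1-\Pi_t)\to0$. Conditioning on $\mathcal F_{\tau_A}$
gives
\begin{equation}\label{eq:pfa}
\P\{\tau_A<\theta\}=\E\left[\frac1{1+\Phi_{\tau_A}}\right].
\end{equation}
We will compare
\[
U\triangleq\inf_{\tau\in\St}R(\tau)\qquad\text{and}\qquad
\Ut\triangleq\inf_{A\ge0}R(\tau_A).
\]
Since $\tau_0=0$, we have $U\le\Ut\le1$. Also $U>0$, because (\ref{eq:risk})
equals
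\[
\E\int_0^\infty\left[(1-\Pi_t)1_{\{\tau\le t\}}+c\,\Pi_t1_{\{\tau>t\}}\right]dt
\ \ge\ \E\int_0^\infty\min(1-\Pi_t,c\,\Pi_t)\,dt .
\]
In this notation $\rho(\kappa)$ is the supremum of $\Ut/U$.

An explicit formula for $\Phi$ is needed only in the examples. There $\pi=0$,
and $\Lambda$ equals $\mu_1$ with probability $p$ and $\mu_2$ otherwise. With
$r=d\beta_1/d\beta_0$, Bayes' formula gives, as in \citet[Section 3]{bp},
\begin{equation}\label{eq:odds}
\Phi_t=p\,\pa_t+(1-p)\,\pb_t,\qquad
\Phi^{(i)}_t=\int_0^te^{(1+\mu-\mu_i)(t-s)}
\prod_{k:\,s<T_k\le t}\frac{\mu_i}{\mu}\,r(Y_k)\,ds .
\end{equation}
We write $\P_i$ and $\E_i$ for probability and expectation given
$\Lambda=\mu_i$. The process $\Phi^{(i)}$ is the odds process of the model in
which $\Lambda\equiv\mu_i$.

\section{Upper Bounds for an Arbitrary Post-Disorder Rate}\label{sec:upper}

This section applies to every model. We begin with an elementary comparison, in
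the spirit of the argument of \cite{lorden} for sequential tests.

\begin{lemma}\label{lem:compare}
Let $\sigma\in\St$, $A\ge0$ and $B=(1-\pi)(1+A)$. Then
\begin{equation}\label{eq:compare}
\alpha(\tau_A)\le1/B,\qquad D(\tau_A)\le D(\sigma)+B\,\alpha(\sigma).
\end{equation}
Consequently $\Ut\le\kappa D(\sigma)+2\sqrt{\kappa\,\alpha(\sigma)}$.
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{eq:pfa}). On $\{t<\tau_A\}$ we have
$(1+A)(1-\Pi_t)>1$. Therefore
\[
\E(\tau_A-\sigma)^+=\int_0^\infty\P\{\sigma\le t<\tau_A\}\,dt
\le(1+A)\int_0^\infty\P\{\sigma\le t<\theta\}\,dt
=B\int_0^\infty e^{-t}\,\P_0\{\sigma\le t\}\,dt .
\]
The last integral is $\alpha(\sigma)$, which proves the second inequality.
Hence $\Ut\le1/B+\kappa D(\sigma)+\kappa B\alpha(\sigma)$ for all $B\ge1-\pi$.
This also holds for smaller $B>0$, since $\Ut\le1$. Now take the infimum over
$B$.
\end{proof}

Because of the square root, the lemma gives no multiplicative bound when
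$\sigma$ is itself an optimal rule. We will apply it to a rule whose false alarm
probability is much smaller, and which is built by repetition.

\begin{lemma}\label{lem:concat}
Let $\sigma,\tau\in\St$ have finite mean delay. There is a family of stopping
times $\sigma^W\in\St$, indexed by a random element $W$ independent of
$(X,\theta,\Lambda)$, such that
\[
\E_W\,D(\sigma^W)=D(\sigma)+D(\tau),\qquad
\E_W\sqrt{\alpha(\sigma^W)}\le2\sqrt{\alpha(\sigma)\,\alpha(\tau)} .
\]
Here $\E_W$ denotes the average over $W$.
\end{lemma}

\begin{proof}
Put $f=\P\{\sigma<\theta\}\le1-\pi$. If $f=1$, then $\alpha(\sigma)=1$ and
$D(\sigma)=0$, and we take $\sigma^W=\tau$. Assume that $f<1$.

Let $\theta'=(\theta-\sigma)^+$. Applying (\ref{eq:alpha}) to $\sigma+u$ gives
$\P\{\theta'>u\mid\Lambda\}=fe^{-u}$ for $u\ge0$. In particular, $\theta'$ is
independent of $\Lambda$. Let $S$ be an independent random variable which is $0$
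with probability $\pi/(1-f)$ and is otherwise exponential with mean $1-f$. For
$z\ge0$,
\[
\E e^{-zS}\,\E e^{-z\theta'}
=\frac{1+\pi z}{1+(1-f)z}\cdot\frac{1+(1-f)z}{1+z}=\E e^{-z\theta}.
\]
So $(S+\theta',\Lambda)$ has the law of $(\theta,\Lambda)$. For $\pi=0$ this is
the decomposition of the exponential law used by \cite{gl}.

Let $X^\circ$ be an independent process with law $\P_0$, and let
$W=(S,X^\circ)$. On $\{\sigma<\infty\}$ define
\[
\widehat X_t=X^\circ_{t\wedge S}+X_{\sigma+(t-S)^+}-X_\sigma,\qquad
\widehat\tau=\tau(\widehat X),\qquad
\sigma^W=\sigma+(\widehat\tau-S)^+ ,
\]
and put $\sigma^W=\infty$ otherwise. In words, at time $\sigma$ we show the rule
$\tau$ a simulated history of length $S$, and then pass it the real claims. For
each fixed value of $W$, the time $\sigma^W$ belongs to $\St$.

Under $\P$ the time $\sigma$ is finite, and $X$ has independent increments given
$(\theta,\Lambda)$. By the strong Markov property, given
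$(\mathcal F_\sigma,\theta,\Lambda,S)$ the process $\widehat X$ switches from
$(\mu,\beta_0)$ to $(\Lambda,\beta_1)$ at time $S+\theta'$. It follows that
$(\widehat X,S+\theta')$ has the law of $(X,\theta)$. Considering the cases
$\theta\le\sigma$ and $\theta>\sigma$ separately, we find that
\[
(\sigma^W-\theta)^+=(\sigma-\theta)^++(\widehat\tau-S-\theta')^+ .
\]
Taking expectations proves the first assertion.

Under $\P_0$, on $\{\sigma<\infty\}$, the conditional law of $\widehat X$ given
$(\mathcal F_\sigma,S)$ is $\P_0$. Since $\sigma^W\ge\sigma+\widehat\tau-S$, we
obtain
\[
\E_W\left[\alpha(\sigma^W)\mid S\right]\le\alpha(\sigma)\,\alpha(\tau)\,e^{S}.
\]
The second assertion follows from the conditional Jensen inequality and
$\E e^{S/2}\le2$.
\end{proof}

\begin{proposition}\label{prop:master}
For every model, every $\tau\in\St$ and every integer $n\ge1$,
\begin{equation}\label{eq:master}
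\Ut\le n\,\kappa D(\tau)+\sqrt\kappa\,\bigl(4\alpha(\tau)\bigr)^{n/2}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $D(\tau)<\infty$. For $K\ge0$ let
\[
\psi(K)=\inf_{\sigma\in\St}\left\{\kappa D(\sigma)+K\sqrt{\alpha(\sigma)}\right\}.
\]
Lemma~\ref{lem:compare} says that $\Ut\le\psi(2\sqrt\kappa)$. Bound $\psi(K)$ by
the average over the family in Lemma~\ref{lem:concat}, and then take the infimum
over $\sigma$. This gives
\[
\psi(K)\le\kappa D(\tau)+\psi\bigl(2K\sqrt{\alpha(\tau)}\bigr).
\]
Apply this inequality $n-1$ times, starting from $K=2\sqrt\kappa$, and finish
with $\psi(K)\le\kappa D(\tau)+K\sqrt{\alpha(\tau)}$.
\end{proof}

\begin{cor}\label{cor:n}
Let $n\ge2$ be an integer. If $\kappa(4U)^{n-2}\le n^2/16$, then $\Ut\le nU$.
Moreover, $\rho(\kappa)\le n$ whenever $\kappa\le(n/4)^n$.
\end{cor}

\begin{proof}
Take $\tau$ with finite risk $u=R(\tau)$, and write $\alpha=\alpha(\tau)\le u$.
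The last term of (\ref{eq:master}) is
\[
4\alpha\sqrt{\kappa(4\alpha)^{n-2}}\le n\alpha\,(u/U)^{(n-2)/2}.
\]
Thus $\Ut\le nu\,(u/U)^{(n-2)/2}$, and we let $u\downarrow U$.

Now let $\kappa\le(n/4)^n$. If $U\le1/n$, the first assertion applies. Otherwise
$\Ut\le1<nU$.
\end{proof}

\begin{cor}\label{cor:large}
For all sufficiently large $\kappa$ we have
$\rho(\kappa)\le\log\kappa/(\log\log\kappa-1)$.
\end{cor}

\begin{proof}
Put $L=\log\kappa$. Take $\tau$ with finite risk, so that
$\alpha=\alpha(\tau)>0$. We must show that $R(\tau)/\Ut\ge(\log L-1)/L$. Since
$\Ut\le1$, this is clear if $\alpha\ge1/4$.

Otherwise $x=\log(1/(4\alpha))$ is positive. For $n=\lceil2+L/x\rceil$ the last
term of (\ref{eq:master}) is at most $4\alpha$. Hence
\[
\Ut\le(4+L/x)\,\kappa D(\tau)+4\alpha=(4+L/x)\,R(\tau)-\alpha L/x .
\]
Using $\Ut\le1$ once more, we get
\[
\frac{R(\tau)}{\Ut}\ge\frac{x+\alpha L}{L+4x}=\frac{x+Le^{-x}/4}{L+4x}.
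\]
If $x\ge2\log L$, the right side is at least $2\log L/(L+8\log L)$. If
$x<2\log L$, it is at least $(1+\log(L/4))/(L+8\log L)$, as one sees by
minimizing the numerator over $x$. Since $1-\log4>-1$, both bounds exceed
$(\log L-1)/L$ for large $L$.
\end{proof}

\section{Lower Bounds for a Bernoulli Post-Disorder Rate}\label{sec:lower}

In this section $\pi=0$, so that $c=\kappa$, and $\Lambda$ takes two values as
in (\ref{eq:odds}). We put $q\triangleq\kappa p$. Then
\begin{equation}\label{eq:split}
R(\tau)=\alpha(\tau)+q\,\E_1(\tau-\theta)^++\kappa(1-p)\,\E_2(\tau-\theta)^+ .
\end{equation}
We will often use that $\alpha(\tau_A)$ is nonincreasing in $A$, and that the
delay of $\tau_A$ is nondecreasing in $A$.

\subsection{A Rate That Cannot Fall}

Fix $a>0$, $h\in\{0,1\}$ and $p\in(0,1)$, and put $b=a+h$. Let $m\ge1$ be a
large parameter and $\eta=m^{-1/4}$. Claims are \emph{small} (size $1$) or
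\emph{large} (size $2$), and
\begin{equation}\label{eq:family}
\begin{gathered}
\mu=m+a,\qquad \mu_1=\mu+h,\qquad \mu_2=(1+\eta)\mu_1,\\
\beta_0=\frac{m\delta_1+a\delta_2}{m+a},\qquad
\beta_1=\frac{m\delta_1+b\delta_2}{m+b}.
\end{gathered}
\end{equation}
The rates of small and large claims are $(m,a)$ before the change. After it they
are $(m,b)$ under $\P_1$ and $(1+\eta)(m,b)$ under $\P_2$. Let $M$ count the
large claims. The $\P_1$-law of $(\theta,M)$ does not depend on $m$. From
(\ref{eq:odds}),
\begin{equation}\label{eq:mild}
\pa_t=e^t-1\quad\text{if }h=0,\qquad\qquad
\pa_t\le t\,(b/a)^{M_t}\quad\text{if }h=1 .
\end{equation}
Let $\zeta_y\triangleq\inf\{t\ge0:\pb_t\ge y\}$. The next lemma shows that the
change to $\mu_2$ costs an optimal rule nothing in the limit, but forces false
alarms on a threshold rule.

\begin{lemma}\label{lem:family}
Let $m\to\infty$ in (\ref{eq:family}), with $a,h,p,\kappa$ fixed.
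\begin{itemize}
\item[(a)] For every fixed stopping time $\tau$ of $M$,
\[
\limsup U\le\P_1\{\tau<\theta\}+q\,\E_1(\tau-\theta)^+ .
\]
\item[(b)] For fixed $t,y>0$, we have $\limsup\P_1\{\zeta_y\le t\}\le t/y$.
\item[(c)] For fixed $A>0$, we have $\liminf\alpha(\tau_A)\ge(1-p-a)/(1+A)$. If
$h=0$, then $\alpha(\tau_A)\ge1/(1+(1+\eta)A)$ for all $A\ge0$ and all $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Cut time into blocks of length $\Delta=m^{-1/8}$. Let $\xi_m$ be the end of
the first block that contains more than $(1+\eta/2)m\Delta$ small claims. By
Chebyshev's inequality, a block lying before $\theta$ triggers this rule with
probability at most $4/(\eta^2m\Delta)=4m^{-3/8}$. Under $\P_2$, a block lying
after $\theta$ fails to trigger it with probability at most $8m^{-3/8}$. On
average, at most $1/\Delta$ blocks end before $\theta$. Hence, for large $m$,
\begin{equation}\label{eq:xi}
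\alpha(\xi_m)\le4m^{-1/4}\to0,\qquad
\E_2(\xi_m-\theta)^+\le\Delta+\frac{\Delta}{1-8m^{-3/8}}\to0 .
\end{equation}
Now insert $\tau\wedge\xi_m$ in (\ref{eq:split}).

(b) We first show that $\pb_s\to0$ in $\P_1$-probability for each fixed $s>0$.
Under $\P_1$ the small claims form a Poisson process of rate $m$. For
$0\le u\le s$ let $n_u$ be their number in $[s-u,s)$, and let
$H_u=e^{-\eta mu}(1+\eta)^{n_u}$. By (\ref{eq:odds}), almost surely,
\[
\pb_s\le e^s\,(2b/a)^{M_s}\int_0^sH_u\,du .
\]
The process $H$ is a martingale in $u$ with mean one. For $0<\delta<s$ we have
$\E_1\int_0^\delta H_u\,du=\delta$, and
\[
\E_1\sqrt{H_\delta}=\exp\left(-\tfrac12m\delta\bigl(\sqrt{1+\eta}-1\bigr)^2\right)\to0 .
\]
By the maximal inequality for the supermartingale $\sqrt H$, the variable
$\sup_{\delta\le u\le s}H_u$ tends to $0$ in probability. Since $\delta$ is
arbitrary, so does $\pb_s$.

Next, (\ref{eq:odds}) gives
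\[
d\pb_s=(1+\pb_s)\,ds+\eta\,\pb_{s-}\bigl(d(N-M)_s-m\,ds\bigr)
+\Bigl(\frac{(1+\eta)b}{a}-1\Bigr)\pb_{s-}\,(dM_s-a\,ds).
\]
Under $\P_1$ the intensity of $M$ lies in $[a,a+1]$. So the drift of $\pb$ is at
most $1+C\pb$, where $C=1+2b/a$ does not depend on $m$. The process stopped at
$\zeta_y$ is bounded, and therefore
\[
y\,\P_1\{\zeta_y\le t\}\le\E_1\pb_{t\wedge\zeta_y}
\le t+C\int_0^t\E_1\bigl[\pb_s\wedge y\bigr]\,ds .
\]
The integral tends to $0$ by bounded convergence.

(c) We have $\Phi_0=0$, and a small claim multiplies $\Phi$ by at most $1+\eta$.
If $h=0$, the same is true of a large claim. In that case
$\Phi_{\tau_A}\le(1+\eta)A$, and the second assertion follows from
(\ref{eq:pfa}).

In general, $\Phi_{\tau_A}\le(1+\eta)A$ on $\{M_{\tau_A}=0\}$, and
\[
\P\{M_{\tau_A}\ge1\}\le p+\E_2M_{\tau_A}\le p+a+2b\,\E_2(\tau_A-\theta)^+ .
\]
Now $\tau_A\le\zeta_{A/(1-p)}$, and the latter is a threshold rule in the model
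with $\Lambda\equiv\mu_2$. Apply (\ref{eq:compare}) in that model with
$\sigma=\xi_m$. By (\ref{eq:xi}) we get $\E_2(\tau_A-\theta)^+\to0$. The first
assertion now follows from (\ref{eq:pfa}).
\end{proof}

We first take $h=0$. Then the claim sizes carry no information, and the rate
either stays at $\mu$ or rises.

\begin{proposition}\label{prop:two}
Fix $\kappa>0$. For each small $q>0$ there is a model (\ref{eq:family}) with
$h=0$ such that, as $q\downarrow0$,
\[
\frac{\Ut}{U}\ge2+\frac{\log\kappa-o(1)}{\log(1/q)} .
\]
\end{proposition}

\begin{proof}
Let $a=1$, $p=q/\kappa$, $\ell=\log(1/q)$ and $y=1/(q\ell^3)$. The constant rule
$\tau=\ell$ has false alarm probability $q$ and mean delay $\ell-1+q$. By
Lemma~\ref{lem:family}(a) and (b), we can choose $m$, depending on $q$, so that
\[
U\le q(\ell+2q),\qquad \P_1\{\zeta_y\le4\ell\}\le5\ell/y,\qquad \eta\le q .
\]
It suffices to show that $R(\tau_A)\ge q(2\ell+\log\kappa-o(1))$ uniformly in
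$A$.

If $A\le\ell y$, then Lemma~\ref{lem:family}(c) gives
$\alpha(\tau_A)\ge q\ell^2/3$ for small $q$, which is more than enough.

Let $\ell y\le A\le q^{-2}$, and put $t_A=\log((A-y)/p)$. For small $q$ we have
$0<t_A\le4\ell$. On $\{\zeta_y>4\ell\}$, (\ref{eq:mild}) gives
$\Phi_s<pe^s+y\le A$ for $s\le t_A$, so that $\tau_A\ge t_A$. Since
$\E_1\theta=1$,
\[
\E_1(\tau_A-\theta)^+\ge t_A-\frac{20\ell^2}{y}-1=\log\frac Ap-1-o(1).
\]
By Lemma~\ref{lem:family}(c), $\alpha(\tau_A)\ge z/A$, where
$z=1/(1+q+q\ell^2)\to1$. The minimum of $z/A+q\log A$ over $A>0$ is
$q+q\log(z/q)$. Therefore
\[
R(\tau_A)\ge q\Bigl(\log\frac1{pq}-o(1)\Bigr)=q\,(2\ell+\log\kappa-o(1)).
\]

Finally, if $A>q^{-2}$, the delay cost is at least that of the threshold
$q^{-2}$. By the preceding paragraph this is at least $q(3\ell-O(1))$.
\end{proof}

We now take $h=1$, so that both possible rates exceed $\mu$. Large claims will
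be very rare before the change. One of them is enough to justify an alarm. Under
$\P_1$, however, a threshold rule with few false alarms waits for $k$ of them.

\begin{proposition}\label{prop:k}
Let $k\ge2$ be an integer and $0<\eps<1/25$. Suppose that
\begin{equation}\label{eq:cond}
0<q\le\frac{\eps^2}{4k^2},\qquad
\kappa\ge\frac{4k^2q^2}{\eps}\Bigl(\frac2{\eps q}\Bigr)^{k-1}.
\end{equation}
Then there is a model (\ref{eq:family}) with $h=1$ and this value of $\kappa$ in
which
\[
U\le(1+\eps)q\qquad\text{and}\qquad \Ut\ge(1-5\sqrt\eps)\,k\,U .
\]
\end{proposition}

\begin{proof}
Take $a=\eps q$, $p=q/\kappa$, $t=k/\eps$ and $y=1/(4kq)$. Then (\ref{eq:cond})
says that
\begin{equation}\label{eq:cond2}
t/y\le\eps,\qquad p\,t\,(2/a)^{k-1}\le y .
\end{equation}
In particular $p\le ay/(2t)=\eps^2/(8k^2)$.

Stopping at the first large claim has false alarm probability $a/(1+a)<\eps q$,
and its mean delay under $\P_1$ is less than $1$. By Lemma~\ref{lem:family}(a),
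$U\le(1+\eps)q$ for large $m$.

By Lemma~\ref{lem:family}(c),
\[
\liminf_{m\to\infty}\alpha(\tau_{2y})\ge\frac{2kq\,(1-p-a)}{1+2kq}>kq .
\]
So for large $m$, every threshold $A\le2y$ has risk at least $kq$.

To treat $A\ge2y$, let $\Gamma$ be the time from $\theta$ to the $k$th large
claim after $\theta$. Under $\P_1$ it has the gamma distribution with shape $k$
and rate $b=1+a$. Let
\[
G=\{M_\theta=0,\ \theta+\Gamma\le t,\ \zeta_y>t\}.
\]
Markov's inequality and Lemma~\ref{lem:family}(b) give, for large $m$,
\[
\P_1(G^c)\le a+\frac{1+k}{t}+\frac ty+o(1)\le4\eps .
\]
On $G$, for $s<\theta+\Gamma$, we have $M_s\le k-1$. Then (\ref{eq:mild}) and
(\ref{eq:cond2}) give $p\pa_s\le y$, while $\pb_s<y$. Thus
$\tau_A\ge\theta+\Gamma$ on $G$. By the Cauchy--Schwarz inequality,
\[
\E_1(\tau_A-\theta)^+\ge\E_1[\Gamma1_G]
\ge\frac k{1+a}-\sqrt{4\eps\,k(k+1)}\ge(1-4\sqrt\eps)\,k .
\]
Altogether $\Ut\ge(1-4\sqrt\eps)kq$, and the assertion follows from
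$U\le(1+\eps)q$.
\end{proof}

\subsection{A Rate That Can Move Either Way}

In the family (\ref{eq:family}), the spurious peaks of $\pb$ continue after the
mild change, and they eventually end the delay by accident. A fall in the rate
suppresses these peaks. This gives the sharp growth in $\kappa$.

\begin{proposition}\label{prop:updown}
Let $L=\log\kappa\ge5$. Take $\beta_0=\beta_1$, $\mu=1$, $\mu_1=1/m$, $\mu_2=m$
and $p=1/(\kappa L)$. For all sufficiently large $m$,
\[
U\le\frac{\log L+5/2}{2L},\qquad \Ut\ge\frac12-\frac2L .
\]
\end{proposition}

\begin{proof}
Here $q=1/L$ and $\E_0e^{-T_j}=2^{-j}$. For $w>0$, let $\tau'$ be the first time
of the form $T_j+w$, $j\ge0$, with $T_{j+1}-T_j>w$. Let $\tau''$ be the first
$T_{j+1}$, $j\ge1$, with $T_{j+1}-T_j\le m^{-1/2}$. Summing over $j$ gives
\[
\alpha(\tau')\le2e^{-2w},\qquad \alpha(\tau'')\le m^{-1/2}.
\]
Using only the claims after $\theta$, we obtain from Wald's identity that
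\[
\E_1(\tau'-\theta)^+\le m(e^{w/m}-1)\to w,\qquad
\E_2(\tau''-\theta)^+\le\frac1m\Bigl(1+\frac1{1-e^{-\sqrt m}}\Bigr)\to0 .
\]
Insert $\tau'\wedge\tau''$ in (\ref{eq:split}), with $w=\frac12\log(4L)$. This
gives $\limsup U\le(1+\log(4L))/(2L)$. The first bound follows because
$1+\log4<5/2$.

Between claims, $d\pb=(1-(m-2)\pb)\,dt$. At a claim, $\pb$ is multiplied by $m$.
In particular,
\[
\pb_{T_1}=\frac m{m-2}\bigl(1-e^{-(m-2)T_1}\bigr)\to1\qquad\P_0\text{-a.s.}
\]
As $1-p>1/2$, it follows that $\P_0\{\tau_{1/2}\le T_1\}\to1$. Hence
\begin{equation}\label{eq:low}
\alpha(\tau_A)\ge\tfrac12-o(1)\qquad\text{uniformly in }A\le\tfrac12 .
\end{equation}

Now let $A\ge1/2$ and $t=L/2$. By (\ref{eq:odds}), $\pa_s\le e^{2s}/2$. So
$p\pa_s\le1/(2L)<1/4$ for $s\le t$. Let
\[
G=\{\pb_s\le1/4\text{ for all $s$ with }\theta\le s\le t\}.
\]
Under $\P_1$ the interval $[\theta,t]$ contains no claim with probability at
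least $1-t/m$. In that case, for $s\in[\theta,t]$,
\[
\pb_s\le\frac{1+m^{N_\theta}\exp\bigl(-(m-2)(\theta-T_{N_\theta})\bigr)}{m-2}.
\]
The law of $(N_\theta,\theta-T_{N_\theta})$ does not depend on $m$, and
$\theta-T_{N_\theta}>0$ almost surely. Thus $\P_1(G)\to1$.

On $G\cap\{\tau_A\ge\theta\}$ we have $\tau_A\ge t$. By (\ref{eq:alpha}),
$\P_1\{\tau_A<\theta\}=\alpha(\tau_A)$. Therefore
\begin{equation}\label{eq:high}
\E_1(\tau_A-\theta)^+\ge\frac L2\bigl(1-\alpha(\tau_A)\bigr)-1-o(1)
\qquad\text{uniformly in }A\ge\tfrac12 .
\end{equation}
For these thresholds,
$R(\tau_A)\ge\alpha(\tau_A)+\frac12(1-\alpha(\tau_A))-1/L-o(1)$. Together with
(\ref{eq:low}), this proves the second bound.
\end{proof}

\begin{remark}\normalfont
The same example applies when the false alarm probability is constrained to be
at most some fixed $\alpha_0\in(0,1/2)$. For large $m$, by (\ref{eq:low}) and
(\ref{eq:high}), every admissible threshold rule has mean delay at least
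$p(L/4-2)$. If $2e^{-2w}<\alpha_0$, then $\tau'\wedge\tau''$ is admissible for
large $m$, with mean delay at most $p(w+1)$. Since $L$ is arbitrary, the ratio
of the delays is unbounded at each such level $\alpha_0$. First-order optimality
of threshold rules as $\alpha_0\to0$ therefore cannot hold uniformly over
two-point priors.
\end{remark}

\section{The Worst-Case Ratio}\label{sec:ratio}

Let $\rho^\uparrow(\kappa)\le\rho(\kappa)$ be the supremum of $\Ut/U$ over the
models with the given $\kappa$ in which $\pi=0$ and $\Lambda$ takes two values,
both larger than $\mu$.

\begin{proposition}\label{prop:main}
\mbox{}
\begin{itemize}
\item[(i)] If $0<\kappa\le1/4$, then $\rho(\kappa)=\rho^\uparrow(\kappa)=2$.
\item[(ii)] If $\kappa>1$, then $\rho(\kappa)>2$.
\item[(iii)] For all sufficiently large $\kappa$,
\[
\frac{\log\kappa}{\log\log\kappa+3}\le\rho(\kappa)\le\frac{\log\kappa}{\log\log\kappa-1}.
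\]
\item[(iv)] As $\kappa\to\infty$, we have
$\rho^\uparrow(\kappa)\ge(\frac12-o(1))\log\kappa/\log\log\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The upper bound is Corollary~\ref{cor:n} with $n=2$. For $k=2$ the second
condition in (\ref{eq:cond}) reads $\kappa\ge32q/\eps^2$, which holds for small
$q$. Letting $\eps\downarrow0$ in Proposition~\ref{prop:k} gives
$\rho^\uparrow(\kappa)\ge2$ for every $\kappa>0$.

(ii) Take $q$ small in Proposition~\ref{prop:two}.

(iii) The upper bound is Corollary~\ref{cor:large}. With $L=\log\kappa$,
Proposition~\ref{prop:updown} gives $\rho(\kappa)\ge(L-4)/(\log L+5/2)$. This
exceeds $L/(\log L+3)$ for large $L$.

(iv) Fix $\eps$, and take $k=\lfloor L/(2\log L)\rfloor$ and $q=\eps^2/(4k^2)$.
For large $L$, the lower bound on $\kappa$ required in (\ref{eq:cond}) is at
most $(8k^2/\eps^3)^k\le L^{2k}\le\kappa$. So
$\rho^\uparrow(\kappa)\ge(1-5\sqrt\eps)k$, and $\eps$ is arbitrary.
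\end{proof}

The integer $n$ in (\ref{eq:master}) counts repetitions, and one might suspect
that it is an artifact of the proof. Our last result shows that the steps are
real. Enlarging the constant in the condition of Corollary~\ref{cor:n} lets the
ratio pass from $n$ to almost $n+1$.

\begin{proposition}\label{prop:steps}
Let $n\ge2$ be an integer. Every model with $\kappa U^{n-2}\le n^2/4^n$
satisfies $\Ut\le nU$. On the other hand, for every $\delta>0$ there are a
constant $K$ and a sequence of models, with $\pi=0$ and two post-disorder rates
larger than $\mu$, along which
\[
U\to0,\qquad \kappa U^{n-2}\le K,\qquad n+1-\delta\le\frac{\Ut}{U}\le n+1 .
\]
\end{proposition}

\begin{proof}
The first assertion is Corollary~\ref{cor:n}. For the second, take $k=n+1$ and
$\eps<1/25$ with $5k\sqrt\eps\le\delta$. Let $q\downarrow0$, with $\kappa$ given
by equality in (\ref{eq:cond}). Then $\kappa q^{n-2}$ is constant.
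Proposition~\ref{prop:k} gives $U\le2q$ and the lower bound on the ratio. In
particular $\kappa U^{n-2}$ is bounded and $\kappa U^{n-1}\to0$. So
Corollary~\ref{cor:n}, with $n+1$ in place of $n$, gives the upper bound for all
small $q$.
\end{proof}

\section{Conclusion}

The exact optimality of a threshold rule found by \cite{bp} extends to all
priors in an approximate form. For $\kappa\le1/4$ the best threshold has at most
twice the minimal risk, and no smaller factor is possible. For large $\kappa$
the worst factor is $\log\kappa/(\log\log\kappa+O(1))$. In both regimes,
two-point priors attain these worst-case values in the limit. The worst-case loss
is therefore not driven by the dimension of the sufficient statistic. In our
examples it comes from the different speeds at which the possible changes reveal
themselves.

Two constants remain undetermined. For $1/4<\kappa\le1$ we have not found the
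exact value of $\rho(\kappa)$, which lies between $2$ and $4$. When the rate can
only rise, we have located the leading coefficient of
$\log\kappa/\log\log\kappa$ only between $1/2$ and $1$.

\end{document}
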